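# Softmax Transformers are Turing-Complete with Pause Tokens Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Hahn, Zetzsche and Lin proved that Chain-of-Thought (CoT) C-RASP with one fixed relative positional encoding (RPE) is Turing-complete, and hence so are length-generalizable softmax transformers. Their CoT records the run of a counter machine. We prove that nothing needs to be recorded. With the same RPE, every recursively enumerable language is recognized by a program that repeats a single pause token until it accepts. We also determine what the content of a CoT is worth in this model: exponentially many pauses capture exactly the counting hierarchy, whereas exponentially many unrestricted tokens capture exactly PSPACE. The method extends to translation-invariant encodings. Pauses are Turing-complete with attention at distances $1,2,4,8,\dots$, and polynomially many pauses capture exactly uniform $\mathsf{TC}^0$ with attention at square distances.

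## 1 Introduction

Transformers become Turing-complete when they may generate intermediate tokens (Pérez et al., 2021; Merrill & Sabharwal, 2024). Jiang et al. (2025) established this for softmax attention, with a guarantee of length generalization, by working in the counting language C-RASP. In all these proofs the generated tokens serve as memory. But *does a length-generalizable transformer have to write anything down in order to be universal?*

**Can pauses replace the chain of thought?** The construction of Jiang et al. suggests this question. Its first phase mostly waits, emitting dummy tokens until the binary digits of the current position spell out the input. Its second phase simulates a counter machine, with one token per transition. We ask whether the second phase can also be replaced by waiting.

For averaging hard attention, padding is well understood. Merrill & Sabharwal (2025) let each padding token stand for an assignment to variables, and evaluate quantifiers by matching queries with keys. C-RASP has no such matching. Its ordinary counts range over the whole prefix and cannot be reset. Indeed, with periodic or local encodings, pausing C-RASP programs recognize only regular unary languages (Proposition 5.4).

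**Contributions.** We prove that (i) pauses suffice for Turing-completeness, and (ii) with the RPE $\mathfrak R$ of Jiang et al., both pauses and unrestricted CoT capture standard complexity classes. Part (ii) addresses the complexity question that they left for future work. In the table, r.e. means recursively enumerable and $\mathsf{CH}$ is the counting hierarchy.

| RPE | Tokens | Pauses only | Unrestricted CoT |
|---|---|---|---|
| $\mathfrak R$ | unbounded | r.e. | r.e. (Jiang et al.) |
| $\mathfrak R$ | $2^{\mathrm{poly}(n)}$ | $\mathsf{CH}$ | $\mathsf{PSPACE}$ |
| $\mathfrak R$, letter-bounded languages | $\mathrm{poly}(n)$ | $\mathsf{TC}^0$ | $\mathsf{LOGSPACE}$ |
| powers of two | unbounded | r.e. | r.e. |
| squares | $\mathrm{poly}(n)$ | $\mathsf{TC}^0$ | not determined here |

The main idea is to find nested loops in the positions themselves. Every loop is traversed twice. The first pass adds up a quantity and the second subtracts it again, so a count over the whole prefix behaves like a count over the current loop. This evaluates arbitrarily nested counting quantifiers without any feedback from generated tokens.

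**Organization.** Section 2 defines the models and Section 3 develops the loop technique. Section 4 treats $\mathfrak R$, and Section 5 treats translation-invariant encodings. Section 6 discusses related work.

## 2 Models for Transformers that Pause

### 2.1 C-RASP, RPEs and CoT

Inputs are words $w=w_1\cdots w_n\in\Sigma^+$. An *RPE* is a relation $R\subseteq\mathbb N\times\mathbb N$. The language C-RASP[$R$] (Yang & Chiang, 2024; Jiang et al., 2025) has the grammar
$$\varphi::=Q_a\mid\neg\varphi\mid\varphi\wedge\varphi\mid t<t\mid t=t,\qquad t::=c\mid \#[\varphi]\mid\#_R[\varphi]\mid t+t,$$
where $c\in\mathbb N$. At position $j\ge1$, the formula $Q_a$ says that the token is $a$. The term $\#[\varphi]$ counts the positions $i\le j$ satisfying $\varphi$, and $\#_R[\varphi]$ counts only those with $(i,j)\in R$.

We use subtraction freely, since summands can be moved across comparisons. We abbreviate
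$$\Diamond\varphi:=(\#_R[\varphi]>0),\qquad \mathsf{In}:=\textstyle\bigvee_{a\in\Sigma}Q_a.$$
Formulas only look to the left, so they can be evaluated on infinite words.

A *CoT program* is a finite list of rules $O_c\leftarrow\varphi_c$. In each step, the first rule whose formula holds at the last position appends its token $c$. The program accepts on emitting an accepting token, and rejects if no rule applies. It *decides $L$ with $T$ tokens* if it recognizes $L$ and stops on every input of length $n$ after at most $T(n)$ tokens.

A *pause program* is a CoT program of the form
$$O_{\mathsf{accept}}\leftarrow\varphi_1,\qquad O_\Box\leftarrow\neg\varphi_0,$$
where $\Box\notin\Sigma$. It moves along the fixed word $w\Box^\omega$ and only chooses when to stop.

Our proofs concern C-RASP. Their consequences for transformers come from the following result.

**Proposition 2.1** (Jiang et al., 2025, Propositions 2.1 and 2.3). *A language recognized by a CoT C-RASP[$R$] program is recognized by a CoT softmax transformer with RPE $R$, and is length-generalizably learnable with CoT and RPE $R$.*

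The transformer constructed there emits the same tokens as the program. The model has $\log n$ attention scaling and Heaviside units, and learnability refers to the idealized learner of Huang et al. (2025).

**Three encodings.** Suppose the binary expansion of $j$ is $1^h0\alpha$ with $h\ge1$. The RPE of Jiang et al. is
$$(i,j)\in\mathfrak R\iff i\le|\alpha|\text{ and }\alpha_i=1.$$
If the expansion has no $0$, we let no position be related to $j$. We also use
$$\mathfrak P=\{(i,j):j-i\in\{1,2,4,8,\dots\}\},\qquad \mathfrak S=\{(i,j):j-i\in\{1,4,9,16,\dots\}\}.$$

### 2.2 Counting formulas

A *counting formula* is interpreted over a universe $[0,M]$. It is a Boolean combination of comparisons between terms. Terms are sums of constants, $M$, variables, and expressions $\#\bar y.\psi$. The last denotes the number of tuples $\bar y$ over $[0,M]$ that satisfy the counting formula $\psi$.

Counting formulas express existential and majority quantifiers. They also express multiplication, since $xy=\#(u,v).(u<x\wedge v<y)$. Hence they express the BIT predicate, which is first-order definable from addition and multiplication (Immerman, 1999).

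To define languages, take $M=n-1$ and add letter predicates $Q_a(y)$, meaning $w_{y+1}=a$. Counting sentences then define exactly DLOGTIME-uniform $\mathsf{TC}^0$ (Barrington et al., 1990), which we write as $\mathsf{TC}^0$. Counting formulas have no letter predicates unless we say so.

## 3 Counting with a Clock

Our first main result is the following.

**Theorem 3.1.** *Let $R$ be $\mathfrak R$ or $\mathfrak P$. Over any alphabet, every recursively enumerable language is recognized by a pause program in C-RASP[$R$], and thus by a softmax transformer that emits only $\Box$ before accepting.*

We deduce it from Proposition 3.2 below, which needs two ingredients.

**Loaders.** A *loader* consists of terms $X_1,\dots,X_d$ and a formula $\mathsf{Ready}$ with the following behavior on $w$ followed by any tokens outside $\Sigma$. The formula $\mathsf{Ready}$ holds exactly from some position $\tau(w)>n$ on. From there on, the terms have constant values $\mathbf x(w)\in\mathbb N^d$. The map $w\mapsto\mathbf x(w)$ must be computable and injective.

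**Clocks.** Let $N_1,\dots,N_k$ be positive integers with $N_1\le N_r$ for all $r$. The *sweep* with these ranges is the lexicographically ordered list of all tuples
$$(b_1,u_1,\dots,b_k,u_k),\qquad b_r\in\{0,1\},\quad 0\le u_r<N_r.$$
Given formulas $A,B_1,\dots,B_k,Z_1,\dots,Z_k$, call a position *active* if it satisfies $A$. The formulas form a *$k$-clock* on an infinite word if its active positions can be labelled, from left to right, by a concatenation of sweeps so that at each active position:

- $B_r$ holds iff $b_r=1$;
- $Z_r$ holds iff $u_r=0$.

The clock is *unbounded* if its sweeps have arbitrarily large $N_1$.

**Proposition 3.2.** *Suppose C-RASP[$R$] has a loader and, for every $k$, formulas that form an unbounded $k$-clock on every word $w\Box^\omega$. Then its pause programs recognize all recursively enumerable languages.*

Theorem 3.1 follows by Lemmas 4.1 and 4.2 for $\mathfrak R$, and by Lemmas 5.1 and 5.2 for $\mathfrak P$.

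The proposition in turn rests on the next lemma. The *values* of an active position are $v_r=u_r$ if $b_r=0$, and $v_r=N_r-1-u_r$ if $b_r=1$. For example, with $k=1$ and $N_1=3$, the value $v_1$ runs through $0,1,2,2,1,0$. We use $v_1$ as the bound $M$ and the other values as variables.

**Lemma 3.3.** *Fix a $k$-clock.*

*(a) There are terms $Y_1,\dots,Y_k$ that equal $v_1,\dots,v_k$ at every active position.*

*(b) For $1\le r\le k$, put*
$$C_r:=A\wedge\bigwedge_{s\le r}(Y_s\le Y_1)\wedge\bigwedge_{s>r}(\neg B_s\wedge Y_s=Y_1).$$
*Let $\psi(y_2,\dots,y_r)$ be a counting formula. If $k$ is large enough in terms of $\psi$, there is a C-RASP[$R$] formula $\hat\psi$ such that, wherever $C_r$ holds,*
$$\hat\psi\text{ holds}\iff[0,v_1]\models\psi(v_2,\dots,v_r).$$

*(c) Suppose that for each letter $a$ there is a formula $W_a$ which, at active positions with $b_k=0$, holds iff $w_{u_k+1}=a$. Then (b) also holds for formulas with letter predicates.*

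*Proof.* An *$r$-cell* consists of the positions of one sweep that share $(b_1,u_1,\dots,b_r,u_r)$. In particular, a $0$-cell is a sweep. For $r<k$, the bit $b_{r+1}$ splits an $r$-cell into a first and a second half. Define
$$\Delta_{r+1}[\varphi]:=\#[A\wedge\varphi\wedge\neg B_{r+1}]-\#[A\wedge\varphi\wedge B_{r+1}].$$
If $\varphi$ holds equally often in the two halves of every $r$-cell, then completed cells cancel. At an active position, only the current $r$-cell then contributes to this term.

(a) Let
$$Y_r:=\Delta_r\Big[\neg Z_r\wedge\bigwedge_{s>r}(\neg B_s\wedge Z_s)\Big].$$
The formula in brackets marks the first position of each $r$-cell with $u_r\ne0$. Each half of an $(r-1)$-cell contains $N_r-1$ marks. So $Y_r$ equals $u_r$ in the first half and $N_r-1-u_r$ in the second.

(b) Rename bound variables so that a counting term in the context $y_2,\dots,y_r$ binds the next variables $y_{r+1},\dots,y_t$. Take $k$ at least as large as every index used. We translate terms and formulas by simultaneous induction. Replace $M$ by $Y_1$ and $y_i$ by $Y_i$, and keep constants, sums, comparisons and connectives. Translate $\#(y_{r+1},\dots,y_t).\chi$ as
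$$\Delta_{r+1}\Big[C_t\wedge\hat\chi\wedge\bigwedge_{r+1<s\le t}\neg B_s\Big].\tag{1}$$
Call a position *marked* if it satisfies the formula in brackets.

Consider any $r$-cell, with values $v_1,\dots,v_r$. If one of these exceeds $v_1$, the cell has no marks. Otherwise, recall that $v_1<N_1\le N_s$ for all $s$. Hence, in each half, the positions satisfying $C_t\wedge\bigwedge_{r+1<s\le t}\neg B_s$ correspond bijectively to the tuples $(v_{r+1},\dots,v_t)\in[0,v_1]^{t-r}$. By induction, each half has as many marks as there are tuples satisfying $\chi$. So completed cells cancel.

Now evaluate (1) at a position satisfying $C_r$. It has $(b_s,u_s)=(0,v_1)$ for all $s>r$. Every mark in the first half of its $r$-cell has $b_s=0$ and $u_s\le v_1$ for all $s>r$, and so has already been counted. The second half has not begun. Thus (1) has the required value.

(c) Increase $k$ so that $k\ge r+2$ in every context. Translate $Q_a(y_i)$ as the statement that (1) is positive, with $t=k$ and with $Y_k=Y_i\wedge W_a$ in place of $\hat\chi$. All marks have $b_k=0$, so $W_a$ is correct on them, and the same argument applies. ∎

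*Proof of Proposition 3.2.* For a counting formula $\psi(y_2,\dots,y_{d+1})$, define
$$\Phi_\psi:=\mathsf{Ready}\wedge C_{d+1}\wedge\hat\psi\wedge\bigwedge_{i\le d}(Y_{i+1}=X_i).\tag{2}$$
Call $M$ a *witness* for $w$ if $M\ge\max\mathbf x(w)$ and $[0,M]\models\psi(\mathbf x(w))$. Lemma 3.3 gives:

> (∗) If $\Phi_\psi$ holds somewhere on $w\Box^\omega$, then $w$ has a witness. If $M$ is a witness, then $\Phi_\psi$ holds somewhere in every sweep that starts after $\tau(w)$ and has $N_1>M$.

Let $L$ be recursively enumerable. Then so is $\mathbf x(L)$, which is therefore Diophantine (Matiyasevich, 1993). After naming intermediate results, it is defined over $\mathbb N$ by an existentially quantified conjunction $\psi$ of equations $z=c$, $z=x+y$ and $z=xy$. Such a formula is true in $\mathbb N$ iff it is true in some $[0,M]$ containing its arguments. Since $\mathbf x$ is injective, $w$ has a witness iff $w\in L$. By (∗) and unboundedness, the pause program with $\varphi_1=\Phi_\psi$ and $\varphi_0=\bot$ recognizes $L$. ∎

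The clocks that we build for $\mathfrak R$ and $\mathfrak P$ do not depend on the tokens, and so neither does $\hat\psi$. The program runs through the same table of arithmetic facts on every input, and (2) looks up the input in that table.

## 4 Binary-Digit Case

Throughout this section $R=\mathfrak R$, and $S_j=\{i:(i,j)\in\mathfrak R\}$.

### 4.1 Loader and clock

The loader is a variant of the first phase of Jiang et al., without their marker tokens.

**Lemma 4.1.** *There is a loader with $\max\mathbf x(w)=\tau(w)<2^{n+2}$, such that $w$ can be computed from $\mathbf x(w)$ in polynomial time.*

*Proof.* For $a\in\Sigma$, let
$$\mathsf{Match}_a:=\neg\mathsf{In}\wedge(\#_{\mathfrak R}[Q_a]=\#[Q_a])\wedge\neg\Diamond\neg Q_a.$$
It holds at $j$ iff $j>n$ and $S_j=\{i:w_i=a\}$. One such $j$ has the expansion $10\alpha$, where $\alpha\in\{0,1\}^n$ marks the occurrences of $a$. So the first such position $x_a$ is below $2^{n+2}$. Take
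$$X_a:=1+\#[\#[\mathsf{Match}_a]=0],\qquad\mathsf{Ready}:=\textstyle\bigwedge_a(\#[\mathsf{Match}_a]>0).$$
From position $x_a$ on, $X_a$ equals $x_a$. Finally, $w_i=a$ iff $i\in S_{x_a}$. ∎

**Lemma 4.2.** *For every $k$ there is an unbounded $k$-clock that does not depend on the tokens. For every $J\ge2$, it has a sweep with $N_1>J$ that starts after position $J$ and ends before position $J^{O(1)}$.*

*Proof.* We cut the digits of the current position into fields, one for each $u_r$. The difficulty is that a field boundary $i$ must be recognized at position $i$, without knowing which later positions will attend to it.

**Blocks.** For fixed $h\ge1$ and $\ell\ge0$, the positions with expansion $1^h0\alpha$ and $|\alpha|=\ell$ form an interval. We call it a *block of width $\ell$*. The $m$-digit positions consist of blocks of widths $m-2,m-3,\dots,0$, in this order, followed by $1^m$.

Along a block, $S_j$ runs through all subsets of $[1,\ell]$ in the lexicographic order of their characteristic words. For $\ell\ge1$, the sets without $1$ come first. The others begin at the *midpoint*, where $S_j=\{1\}$.

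Position $c$ is defined by $\#[\top]=c$. So for constants $c$, the conditions $c\in S_j$ and $|S_j|=c$ are expressible. For a formula $\varphi$, put $\varphi':=\varphi\wedge(\#[\top]>1)$ and
$$\Lambda[\varphi]:=\#\big[\,|S_j|=1\wedge\Diamond\varphi'\,\big]-\#\big[\,|S_j|=2\wedge1\in S_j\wedge\Diamond\varphi'\,\big].$$
In a completed block, the contributions of $\{i\}$ and $\{1,i\}$ cancel. Within a block, $\{i\}$ comes no later than a nonempty $S_j$ iff $i\ge\min S_j$. Hence, if $S_j\neq\emptyset$ and $j$ is not past the midpoint of its block,
$$\Lambda[\varphi]=\big|\{i\in[\min S_j,\ell]:i\ge2,\ i\models\varphi\}\big|.\tag{3}$$

**Boundaries.** At a midpoint, (3) gives $\Lambda[\top]=\ell-1$. Suppose also that $\ell\ge2$ and that the midpoint has $m$ digits. Then $\#[S_j=\{1\}]-\#[S_j=\{2\}]$ is the number of earlier blocks of width $1$, which is $m-3$. Thus $\ell$ and $m$ are available as terms at these midpoints.

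Put $K=k+2$. For $0\le c\le k+1$, let $\delta_c$ say that the current position is a midpoint with $\ell\ge2$ and $m=K\ell+c$. It holds exactly at the positions
$$d_{q,c}=2^{Kq+c}-3\cdot2^{q-1},\qquad q\ge2.$$
These occur in the lexicographic order of $(q,c)$. So for $1\le r\le k$, the formula
$$F_r:=\neg\delta_r\wedge(\#[\delta_r]>\#[\delta_{r+1}])$$
holds exactly on the *fields* strictly between $d_{q,r}$ and $d_{q,r+1}$. Such a field has length $2^{Kq+r}-1$.

**The clock.** Define $B_r:=\Diamond\delta_r$, $Z_r:=\neg\Diamond F_r$, and
$$A:=\Diamond\delta_{k+1}\ \wedge\ \neg\Diamond\neg\Big(\delta_{k+1}\vee\bigvee_{r=1}^k(\delta_r\vee F_r)\Big)\ \wedge\ (\Lambda[\delta_0]=0).$$
The first two conjuncts say that $S_j$ contains some $d_{q,k+1}$ and lies in $\bigcup_{q'}[d_{q',1},d_{q',k+1}]$. In particular $1\notin S_j$, so (3) applies. The third conjunct then says that $[\min S_j,\ell]$ contains no $d_{q',0}$. As this interval contains $d_{q,k+1}$, that means $d_{q,0}<\min S_j$ and $\ell<d_{q+1,0}$. Thus $j$ is active iff, for some $q\ge2$,
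$$d_{q,k+1}\le\ell<d_{q+1,0}\qquad\text{and}\qquad d_{q,k+1}\in S_j\subseteq[d_{q,1},d_{q,k+1}].$$

The active positions of such a block list all bit strings on $[d_{q,1},d_{q,k+1})$ in lexicographic order. Read $b_r$ at $d_{q,r}$, and read $u_r$ in binary from the field after it. This gives one sweep, with ranges $N_r=2^{2^{Kq+r}-1}$.

Given $J$, choose the least $q\ge2$ with $N_1>J$. Then $\ell:=d_{q,k+1}$ is $O(\log J)$. The block with $h=1$ and width $\ell$ lies in $[2^{\ell+1},2^{\ell+2})$, and $2^{\ell+1}>N_1>J$. Its sweep is as required. ∎

### 4.2 The price of pausing

The counting hierarchy is $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$. A language is *letter-bounded* if it is contained in $a_1^*\cdots a_d^*$ for distinct letters $a_1,\dots,a_d$.

**Theorem 4.3.** *The following hold for C-RASP[$\mathfrak R$].*

1. *With $2^{\mathrm{poly}(n)}$ tokens, pause programs decide exactly $\mathsf{CH}$, and CoT programs decide exactly $\mathsf{PSPACE}$.*
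2. *With $\mathrm{poly}(n)$ tokens, a letter-bounded language is decided by a pause program iff it is in $\mathsf{TC}^0$, and by a CoT program iff it is in $\mathsf{LOGSPACE}$.*

*In particular, exponentially long CoTs can always be replaced by exponentially many pauses if and only if $\mathsf{CH}=\mathsf{PSPACE}$.*

Exponential budgets are the relevant ones for general inputs. With $\mathfrak R$, even unrestricted CoT needs $2^{\Omega(n)}$ tokens for palindromes. We prove this, and the four upper bounds of the theorem, in Appendix A. Here we construct the programs.

*Proof.* **Pauses for $\mathsf{CH}$.** Let $L\in\mathsf{CH}$. By Wagner (1986) and Torán (1991), there are polynomials $p_1,\dots,p_h$ and a polynomial-time predicate $V$ such that
$$w\in L\iff \mathsf{Maj}\,z_1{<}2^{p_1(n)}\cdots\mathsf{Maj}\,z_h{<}2^{p_h(n)}\ V(w,\bar z).$$
Here $\mathsf{Maj}\,z{<}m\ \chi$ means that $\chi$ holds for more than half of the $z<m$.

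Every polynomial-time predicate on binary numbers has a *certifying* counting formula. It states that the bits of some element of $[0,M]$ encode an accepting computation table, which is a first-order condition with BIT and arithmetic. For every $M$, this formula implies the predicate. The converse holds once $\log M$ exceeds a fixed polynomial in the length of the arguments.

By Lemma 4.1, $w$ is computable from $\mathbf x=\mathbf x(w)$ in polynomial time. Let $\theta_0(\mathbf x,\bar m)$ certify that $m_t=2^{p_t(n)}$ for all $t$, and let $\theta_1(\mathbf x,\bar z)$ certify $V(w,\bar z)$. Put
$$\psi(\mathbf x):=\exists\bar m\,\big(\theta_0(\mathbf x,\bar m)\wedge\mathsf{Maj}\,z_1{<}m_1\cdots\mathsf{Maj}\,z_h{<}m_h\ \theta_1(\mathbf x,\bar z)\big).$$
Majority is monotone, so a word outside $L$ has no witness. A word in $L$ has a witness $M\le2^{\mathrm{poly}(n)}$. By (∗) and Lemma 4.2 with $J=M+\tau(w)$, the formula $\Phi_\psi$ then holds at a position below $2^{\mathrm{poly}(n)}$.

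Construct $\psi'$ in the same way for the complement of $L$. The pause program with $\varphi_1=\Phi_\psi$ and $\varphi_0=\Phi_{\psi'}$ decides $L$.

**Pauses for letter-bounded $\mathsf{TC}^0$.** Reject at once if the input contains a letter other than $a_1,\dots,a_d$, or if $\#[Q_{a_s}\wedge\#[Q_{a_t}]>0]>0$ for some $s<t$. On the remaining inputs, $X_t:=\#[Q_{a_t}]$ and $\mathsf{Ready}:=\neg\mathsf{In}$ form a loader with $\tau(w)=n+1$.

Take a counting sentence for $L$ and write $n=x_1+\dots+x_d$. Relativize the sentence to $[0,n-1]$, and replace $Q_{a_t}(y)$ by
$$x_1+\dots+x_{t-1}\le y<x_1+\dots+x_t.$$
Conjoin $n\le M$. Words in $L$ now have the witness $M=n$, and other words have none. We conclude as before, with $J=n+1$.

**Unrestricted CoT.** Emit $\Box$ until $\mathsf{Ready}$ holds, using the respective loader. Then simulate a deterministic counter machine started on $\mathbf x(w)$, as Jiang et al. do. Each token names a transition. Each counter is its initial term plus a linear combination of transition counts.

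A halting Turing machine with space $s$, including the binary representation of $\mathbf x(w)$, is simulated by such a machine in $2^{O(s)}$ steps. One stores the two halves of the tape as numbers (Fischer et al., 1968). Take $s=\mathrm{poly}(n)$ for part 1 and $s=O(\log n)$ for part 2. ∎

## 5 Translation-Invariant Case

The relation $\mathfrak R$ exposes the digits of an absolute position, so one might suspect that the power of pauses is peculiar to it. We now turn to relations that depend only on $j-i$. In this section we number positions by $p=j-1\ge0$, and $E_0:=(\#[\top]=1)$ defines $p=0$.

### 5.1 Powers of two

The next two lemmas complete the proof of Theorem 3.1. For $p\ge1$, write $e=\lfloor\log_2p\rfloor$.

**Lemma 5.1.** *In C-RASP[$\mathfrak P$], there are terms for $e$ and for $\lfloor e/K\rfloor$, for each constant $K\ge3$. For every $k$, there is an unbounded $k$-clock that does not depend on the tokens.*

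*Proof.* Adding a power of two raises the number of ones in a binary expansion by at most one, and by exactly one iff there is no carry. So the formulas
$$E_{r+1}:=\Diamond E_r\wedge\neg E_0\wedge\dots\wedge\neg E_r$$
define the positions with exactly $r+1$ ones. In particular, $e=\#[E_1]-1$.

**Dividing the exponent.** Let $p=2^e+2^f$ with $f<e$. Then $p-2^t$ has $1+f-t$ ones for $t\le f$, and $1+e-t$ ones for $f<t\le e$. It has two ones only for $t=f-1\ge0$ and for $t=e-1>f$. Consequently:

- $G:=E_2\wedge(\#_{\mathfrak P}[E_2]=2)$ defines the positions $2^e+2^f$ with $1\le f\le e-2$.
- $H:=E_2\wedge\neg G\wedge\Diamond G$ defines the positions $2^e+2^{e-1}$ with $e\ge3$.
- $U:=(e\ge3)\wedge(\#[H]=e-2)$ holds iff $e\ge3$ and $p\ge2^e+2^{e-1}$.

For $e\ge3$, the interval $[2^e,2^{e+1})$ contains $e-1$ positions satisfying $G\vee H$, followed by $e-1$ positions satisfying $U\wedge E_3$. Hence $z:=\#[G\vee H]-\#[U\wedge E_3]$ equals $f$ wherever $G\vee H$ holds.

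The formula $\eta:=(G\vee H)\wedge(e=Kz)$ holds once in $(2^e,2^{e+1})$ if $e$ is a positive multiple of $K$, and nowhere else. So at $p=2^e$ with $e\ge1$, we have $\#[\eta]=\lfloor(e-1)/K\rfloor$. It follows that, at every $p\ge1$,
$$\#\big[E_1\wedge e=K\#[\eta]+K\big]=\lfloor e/K\rfloor.$$
We can therefore also test $e$ modulo any constant.

**Nodes.** Put $K=2k+2$. For distinct residues $\gamma_0,\dots,\gamma_r$ modulo $K$, define
$$D_{\gamma_0}:=E_1\wedge(e\equiv\gamma_0),\qquad D_{\gamma_0\cdots\gamma_r}:=E_{r+1}\wedge(e\equiv\gamma_0)\wedge\Diamond D_{\gamma_1\cdots\gamma_r}.$$
This says that the exponents in the expansion of $p$, in decreasing order, have residues $\gamma_0,\dots,\gamma_r$. Indeed, a step from $E_{r+1}$ to $E_r$ deletes a single one. That one must be the leading one, because no residue $\gamma_0$ remains.

For $r\le k$, a *node of level $r$* is a position
$$p=\sum_{t=0}^r2^{Kg_t+2t+c_t},\qquad g_0>\dots>g_r\ge0,\quad c_t\in\{0,1\}.$$
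Since the residues $2t+c_t$ increase with $t$, the exponents decrease iff the $g_t$ do. So the formulas $D$ define the nodes of each level together with their bits $c_t$. Nodes occur in the lexicographic order of $(g_0,c_0,\dots,g_r,c_r)$, with prefixes first.

We have $g_0=\lfloor e/K\rfloor$. For $1\le t\le k$, let
$$s_t:=\#[\text{level }t,\ c_t=0,\ c_{t-1}=0]-\#[\text{level }t,\ c_t=0,\ c_{t-1}=1].$$
Each choice of $(g_0,c_0,\dots,g_{t-1})$ contributes $g_{t-1}$ increments followed by $g_{t-1}$ decrements. At a node of level $k$, therefore, $s_t=g_t+1$ if $c_{t-1}=0$, and $s_t=g_{t-1}-g_t-1$ otherwise. After a case distinction on the bits, every $g_t$ is given by a term.

**The clock.** Let $N:=\lfloor e/(kK)\rfloor$, $b_t:=c_{t-1}$ and $u_t:=g_t-(k-t)N$. Let $A$ select the nodes of level $k$ with $c_k=0$, $g_0=kN$, and $0\le u_t<N$ for $1\le t\le k$. These inequalities already imply $g_0>\dots>g_k$. So for each $N\ge1$, every tuple $(b_1,u_1,\dots,b_k,u_k)$ occurs exactly once, in lexicographic order. This is a sweep with all ranges $N$, and the conditions $b_t=1$ and $u_t=0$ are expressible. ∎

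**Lemma 5.2.** *C-RASP[$\mathfrak P$] has a loader.*

*Proof.* After the input, $n$ is the term $\#[\mathsf{In}]$. Let
$$\mathsf{Copy}:=\neg\mathsf{In}\wedge(e\ge2n)\wedge\Diamond\mathsf{In}.$$
If $e\ge2n$ and $t<e$, then $p-2^t\ge2^{e-1}\ge n$. So $\mathsf{Copy}$ holds exactly at $p=2^e+i$ with $e\ge2n$ and $0\le i<n$. There, $\Diamond Q_a$ holds iff $w_{i+1}=a$.

At these positions, $\#[\mathsf{Copy}\wedge e\text{ even}]-\#[\mathsf{Copy}\wedge e\text{ odd}]$ equals $i+1$ for even $e$, and $n-1-i$ for odd $e$. We can thus express
$$\mathsf{Open}_a:=\mathsf{Copy}\wedge\Diamond Q_a\wedge(e=2n+2i),\qquad\mathsf{Close}_a:=\mathsf{Copy}\wedge\Diamond Q_a\wedge(e=2n+2i+1).$$
Each $i$ with $w_{i+1}=a$ opens and closes an interval of length $4^{n+i}$, and these intervals are disjoint. Once $\mathsf{Ready}:=\neg\mathsf{In}\wedge(e\ge4n)$ holds, we have
$$X_a:=\#\big[\#[\mathsf{Open}_a]>\#[\mathsf{Close}_a]\big]=\sum_{i:\,w_{i+1}=a}4^{n+i}.$$
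These numbers are computable from $w$ and determine it. ∎

### 5.2 Squares

With square distances, polynomially many pauses are useful on all inputs, not just letter-bounded ones.

**Theorem 5.3.** *Pause programs in C-RASP[$\mathfrak S$] with $\mathrm{poly}(n)$ tokens decide exactly $\mathsf{TC}^0$.*

*Proof.* The upper bound is in Appendix A. For the converse, we build a clock by repeatedly copying the input.

The term $\sigma:=\#[\Diamond E_0]$ equals $\lfloor\sqrt p\rfloor$. Put $f_0=n$ and $f_{s+1}=9f_s^2$. Define $I_0:=\mathsf{In}$ and $I_{s+1}:=(\sigma<3\#[I_s])$. By induction, $I_s$ holds iff $p<f_s$, and so $\#[I_s]=\min(p+1,f_s)$. Hence $\sigma\ge\#[I_s]$ expresses $\sigma\ge f_s$. Where this holds, $f_s$ and $n$ are available as terms.

If $\sigma\ge f_s$, then the only position below $f_s$ that can be related to $p$ is $p-\sigma^2$, since $p-(\sigma-1)^2\ge2\sigma-1\ge f_s$. Thus $\Diamond$ replays the interval $[0,f_s)$, without overlap, at every square from $f_s^2$ on.

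We construct an $s$-clock with a single sweep, lying below $f_s$, whose ranges all equal $n$. We also construct formulas $W_a$ as in Lemma 3.3(c). For $s=1$, take
$$A:=(n\le\sigma\le n+1)\wedge\Diamond\mathsf{In},\quad B_1:=(\sigma=n+1),\quad Z_1:=\Diamond E_0,\quad W_a:=\Diamond Q_a.$$
To pass from $s$ to $s+1$, make $2n$ copies of the sweep:
$$A':=(f_s\le\sigma<f_s+2n)\wedge\Diamond A.$$
The new outermost level has $B_1':=(\sigma\ge f_s+n)$ and $Z_1':=(\sigma\in\{f_s,f_s+n\})$. Each old formula $\chi$ among $B_r,Z_r,W_a$ becomes $\Diamond(A\wedge\chi)$, with levels shifted by one. The new sweep lies below $f_{s+1}$, because $f_s+2n\le3f_s$.

Now let the counting sentence $\psi$ define $L$, and apply Lemma 3.3(c). The program pauses until $C_1\wedge(Y_1+1=n)$ holds, and then accepts or rejects according to $\hat\psi$. This happens after the input and below $f_k=\mathrm{poly}(n)$. ∎

### 5.3 Periodic and local encodings

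Over a unary alphabet, CoT programs are Turing-complete without any RPE (Jiang et al., 2025, Proposition 3.2). There the content of the tokens is essential.

**Proposition 5.4.** *Let $R$ be definable in Presburger arithmetic, as the empty, periodic and local relations are. Then every unary language recognized by a pause program in C-RASP[$R$] is regular.*

*Proof.* For each formula $\varphi$, the set of $(n,j)$ such that $\varphi$ holds at position $j$ of $a^n\Box^\omega$ is definable in Presburger arithmetic with unary counting quantifiers. These quantifiers can be eliminated (Schweikardt, 2005). Acceptance is a first-order condition on the sets for $\varphi_0$ and $\varphi_1$. So the accepted lengths form a Presburger-definable set, which is ultimately periodic. ∎

## 6 Concluding remarks

**Related work.** The closest work is Jiang et al. (2025), from which we take the model, the relation $\mathfrak R$, the matching test of Lemma 4.1 and the counter machine simulation. Kraus et al. (2026) obtain a length-generalizable simulation of Turing machines with linear overhead, using informative tokens from a growing vocabulary. Attention at power-of-two distances appears in Li et al. (2019). Li & Wang (2025) use geometric offsets for universal computation, again with informative tokens.

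Pause tokens were studied by Goyal et al. (2024) and Pfau et al. (2024). Polynomial padding is known to yield $\mathsf{TC}^0$ for averaging hard attention (Merrill & Sabharwal, 2025), and for uniform families of transformers whose positional encodings describe a circuit (London & Kanade, 2025; Svete et al., 2026). Those constructions retrieve values by query–key matching and do not give C-RASP programs.

The idea of one position per variable assignment comes from Merrill & Sabharwal, and Lange (2004) uses a related padding for majority logic. Yang et al. (2026) encode multiplication in C-RASP by balanced blocks that count up and down, and deduce that emptiness is undecidable. There the blocks are supplied by the input word. Lemma 3.3 extends this kind of cancellation to nested quantifiers, and our clocks extract the blocks from positions alone.

**Future work.** Our results concern expressivity and idealized learning. The token counts are large, and we make no claim about training by gradient descent. We do not know whether pauses are Turing-complete with square distances. More generally, it remains to determine which sets of distances admit unbounded clocks.

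## A Additional material on Sections 4 and 5

**Exponentially many pauses stay in $\mathsf{CH}$.** For a C-RASP[$\mathfrak R$] formula $\varphi$, consider the pairs $(w,j)$, with $j$ in binary, such that $\varphi$ holds at position $j$ of $w\Box^\omega$. We show by induction that this set is in $\mathsf{CH}$.

Atoms are in $\mathsf P$, and $\mathsf{CH}$ is closed under Boolean operations. Since $\mathfrak R$ is decidable in polynomial time, each term is a $\#\mathsf P$ function relative to an oracle for its subformulas. A strict comparison of two such functions is in $\mathsf{PP}$ relative to that oracle. An equality is a Boolean combination of strict comparisons.

The program accepts iff $\varphi_1$ holds at some $j\in[n,n+T(n)]$ and $\varphi_0$ fails throughout $[n,j)$. For $T=2^{\mathrm{poly}(n)}$, this adds two quantifiers over numbers of polynomial length, so the language is in $\mathsf{CH}$.

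**Polynomially many pauses stay in $\mathsf{TC}^0$.** Both $\mathfrak R$ and $\mathfrak S$ are first-order definable with BIT and arithmetic. So the acceptance condition above is a counting sentence over $w\Box^{T(n)}$. Polynomial padding is a first-order reduction, and $\mathsf{TC}^0$ is closed under such reductions.

**CoT with $T$ tokens needs space $O(\log(n+T))$.** If $(i,j)\in\mathfrak R$, then $i\le\log_2j$. Process the positions from left to right, and evaluate all subformulas bottom-up at each. It suffices to store:

- the current position and token;
- the running value of each term $\#[\varphi]$;
- the truth values of all subformulas at the first $\log_2(n+T)$ positions.

This takes $O(\log(n+T))$ bits, which gives the $\mathsf{PSPACE}$ and $\mathsf{LOGSPACE}$ upper bounds of Theorem 4.3.

**Palindromes need exponentially many tokens.** Suppose a CoT C-RASP[$\mathfrak R$] program with $c$ terms $\#[\varphi]$ decides the palindromes over $\{a,b\}$, using at most $T$ tokens on inputs of length $2n$. Put $h=\lfloor\log_2(2n+T)\rfloor$. If $h\ge n$, then $T\ge2^n-2n$ and we are done.

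Otherwise, consider the $2^{n-h}$ words in $a^h\{a,b\}^{n-h}$. Suppose two of them, $u\ne v$, give all $c$ terms the same values at position $n$. Then the runs on $uu^{\mathrm{rev}}$ and $vu^{\mathrm{rev}}$ have the same stored information from position $n+1$ on. They give the same answer, although only the first input is a palindrome. Hence $2^{n-h}\le(n+1)^c$, and so $T\ge2^n/(n+1)^c-2n$.
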